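# NestedProx: Near-Optimal Communication for Proximal Splitting on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization reduces the number of proximity operators that a splitting algorithm must call. When the functions are spread over a network, however, the cost lies in the messages. We determine, up to a factor $\mathcal O(\log^3 n)$, the best accuracy with which a sum of $n$ nonsmooth convex functions can be minimized on any given network, under any convex budget on the link traffic that allows one message across every cut. The answer is the same for sums of arbitrary maximally monotone operators. It is a Euclidean norm of cut ratios over the worst partition of the nodes, and it can exceed every single-cut bound by a factor of order $\sqrt n$. The upper bound comes from a new algorithm, in which one randomized primal–dual iteration serves as the proximity operator of another. The lower bound holds for all randomized black-box algorithms, even with messages of unlimited size. For instance, a square grid needs $\widetilde\Theta(\sqrt n/\epsilon)$ messages, like a complete graph, whereas deterministic algorithms need $\Theta(n/\epsilon)$ on every graph.

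## 1 Introduction

Many problems in learning, imaging and control consist in minimizing a sum of nonsmooth convex functions, or in finding a zero of a sum of monotone operators. **Proximal splitting algorithms** solve them by activating each term separately. **Randomized** variants, such as Point-SAGA (Defazio, 2016) and stochastic PDHG (Chambolle et al., 2018), activate only a few terms at a time. For $n$ Lipschitz functions, randomization lowers the number of proximal calls from order $n/\epsilon$ to about $\sqrt n/\epsilon$ (Woodworth & Srebro, 2016). Condat & Richtárik (2023) unified many such mechanisms in RandProx. They argued that randomness helps in the general primal–dual setting, and left the study of decentralized optimization with randomized communication to future work.

On a network, it is not clear that the gain survives. On a square grid, a randomly sampled node is about $\sqrt n$ links away, and this cancels the saving. The question is therefore: **given a network and a communication budget, what accuracy can proximal splitting achieve?**

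Existing results leave this open. The method of Scaman et al. (2018) is optimal in gossip rounds for the worst graph with a given spectral gap, but it sends order $n^{3/2}/\epsilon$ messages on a grid. The graph splittings of Malitsky & Tam (2023) and Bredies et al. (2024) activate every node at every iteration. Token methods (Mao et al., 2020; Hendrikx, 2023) and DADAO (Nabli & Oyallon, 2023) count individual messages, without a matching lower bound for each graph. Tyurin (2026) obtains graph-specific bounds through minimum cuts, for the running time of smooth nonconvex stochastic optimization.

We answer the question for every network, up to logarithmic factors in $n$ (Theorem 2). To our knowledge, this is the first such characterization for nonsmooth problems or monotone inclusions. It is attained by NestedProx, which applies the sampling step of RandProx recursively and converges for arbitrary maximally monotone operators (Theorem 1). We also show that deterministic algorithms cannot match it (Theorem 3). Borrowed techniques are credited where they are used.

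## 2 Problem formulation

Let $(V,E)$ be a connected undirected graph with $n\ge2$ nodes. Node $i$ owns a maximally monotone operator $M_i$ on $\mathbb R^d$. The problem is:

$$\text{Find } x^\star \text{ such that } 0\in\sum_{i\in V}M_i x^\star. \tag{1}$$

We are given $R>0$ and $G_i>0$, and we assume that there are $x^\star$ and $(u_i^\star)$ with

$$u_i^\star\in M_ix^\star,\qquad \sum_i u_i^\star=0,\qquad \|x^\star\|\le R,\qquad \|u_i^\star\|\le G_i. \tag{2}$$

We write $G(A):=\sum_{i\in A}G_i$ and $G:=G(V)$.

In the **Lipschitz convex case**, $M_i=\partial h_i$ with $h_i$ convex and $G_i$-Lipschitz. Then (1) is the minimization of $F:=\sum_i h_i$, and (2) only asks for a minimizer of norm at most $R$.

### 2.1 Resolvents and accuracy

Node $i$ accesses its operator through the resolvents $J_{\gamma M_i}:=(\mathrm{Id}+\gamma M_i)^{-1}$, $\gamma>0$. When $M_i=\partial h_i$, the resolvent is $\mathrm{prox}_{\gamma h_i}$.

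To treat all cases together, we use the function of Fitzpatrick (1988), in the form

$$\varphi_i(w,v):=\sup_{y,\ s\in M_iy}\langle s-v,\,w-y\rangle,$$

and we measure accuracy by

$$\mathrm{Gap}(x):=\sup_{\|w\|\le R,\ \|v_i\|\le G_i}\ \sum_i\big(\langle v_i,x-w\rangle-\varphi_i(w,v_i)\big).$$

We have $\varphi_i(w,v)=0$ if $v\in M_iw$. If $M_i=\partial h_i$, the subgradient inequality gives $\varphi_i(w,v)\le h_i(w)+h_i^*(v)-\langle v,w\rangle$. Hence $\mathrm{Gap}$ dominates the usual criteria:

- In the Lipschitz convex case, $\mathrm{Gap}(x)\ge F(x)-\min F$. Take $w=x^\star$ and $v_i\in\partial h_i(x)$.
- If the $h_i$ are indicator functions of closed convex sets $K_i$, then $\mathrm{Gap}(x)\ge\sum_iG_i\,\mathrm{dist}(x,K_i)$.
- If each $M_i$ is bounded by $G_i$, then $\mathrm{Gap}(x)$ is at least the restricted Minty gap $\sup\{\langle v,x-w\rangle:\|w\|\le R,\ v\in\sum_iM_iw\}$.

### 2.2 Algorithms and budgets

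An algorithm performs a sequence of operations. Each is a resolvent call at one node or a message along one link. The list of operations, without their contents, is the *schedule*.

The *view* of a node consists of a shared random seed, the schedule so far, its own resolvent values and the messages it has received. The queries and messages of a node are arbitrary measurable functions of its view. The next operation and the output may depend on all the views. The number of operations is bounded by some number $Q$, which is arbitrary but independent of $d$.

In our upper bound, a message is one vector. In our lower bounds, it may be the entire view of the sender.

For $b\in\mathbb R_+^E$ and $A\subset V$, let $b(\partial A)$ be the sum of $b_e$ over the links leaving $A$. A **budget** is a compact convex set $\mathcal B\subset\mathbb R_+^E$ containing some $b^0$ with $b^0(\partial A)\ge1$ for all $\emptyset\ne A\ne V$. An algorithm *respects* $\mathcal B$ if, on each instance, there is $b\in\mathcal B$ such that every link $e$ carries at most $b_e$ messages in expectation. This covers limits per link, limits per node and limits on a weighted total.

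### 2.3 The partition functional

For a nonempty set $B\subset V$, define

$$\lambda_b(B):=\min\{b(\partial A):\ B\subset A\subset V,\ G(A)\le G/2\},$$

with $\min\emptyset=+\infty$. This is the capacity of the cheapest cut separating $B$ from at least half of the total weight. The quantity that governs the problem is

$$\Gamma(b):=\max_{\text{partitions }\mathcal P\text{ of }V}\Bigg(\sum_{B\in\mathcal P}\frac{G(B)^2}{\lambda_b(B)^2}\Bigg)^{1/2}. \tag{3}$$

It is always positive, and it is finite exactly when every cut has positive capacity.

## 3 Proposed algorithm: NestedProx

### 3.1 The sampling step of RandProx

When RandProx samples one of $n$ functions and has no other term, it becomes Point-SAGA. For a random index $i$, an iteration reads

$$\hat x=x-\gamma\sum_ju_j,\qquad x^+=\mathrm{prox}_{\gamma nh_i}(\hat x+\gamma nu_i),\qquad u_i^+=u_i+\tfrac1{\gamma n}(\hat x-x^+).$$

A group of $k$ nodes is thus entered $k$ times as often as a single node. We will reduce this ratio to $\sqrt k$, by treating the group as one term and replacing its resolvent with a single iteration of the same kind inside the group.

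### 3.2 Nested randomization mechanism

A *hierarchy* is a binary tree of subsets of $V$, called clusters. Its root is $V$, at depth $0$, and its leaves are the singletons. Every other cluster, including the root, is the disjoint union of its two children. Let $H$ be the height.

Choose numbers $p_C\in(0,1]$ with $p_V=1$ and $p_D\le p_C$ whenever $D$ is a child of $C$. Given any $\gamma>0$, set

$$\rho:=\frac H{H+1},\quad \alpha:=\frac1{24(H+1)},\quad m_C:=\frac{\rho^{\mathrm{depth}(C)}}2,\quad \gamma_C:=\frac\gamma{m_Cp_C},\quad \tau_C:=\frac{\alpha p_C}\gamma.$$

Every cluster $D\ne V$ has a dual variable $u_D$, which is stored with its parent.

> **Algorithm 1: NestedProx**
>
> Set $z^0:=0$ and $u_D:=0$ for all $D$. For $t=0,1,\ldots$:
> 1. $(x^t,y^t):=\mathrm{Call}(V,z^t)$
> 2. $z^{t+1}:=\frac12(z^t+y^t)$

> **Algorithm 2: $\mathrm{Call}(C,a)$**
>
> If $C=\{i\}$, set $x:=J_{\gamma_CM_i}(a)$ and return $(x,x)$. Otherwise:
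> 1. Set $x:=a-\gamma_C\sum_{D\text{ child of }C}u_D$ and $y:=x$.
> 2. For each child $D$ in turn, independently with probability $p_D/p_C$:
>    - $(x',y'):=\mathrm{Call}(D,\ y+\gamma_Du_D)$
>    - $u_D:=u_D+\tau_D(x-x')$
>    - $y:=(1-\rho)y+\rho y'$
> 3. Return $(x,y)$.

### 3.3 Description of the algorithm

Cluster $C$ is called at most once per iteration, with probability $p_C$. A call sends one vector down and returns two, however much happens inside the cluster. The probabilities of two children may add up to more than that of their parent. This branching permits the choice $p_C=\sqrt{|C|/n}$.

A call is not an accurate resolvent. Solving an inner problem at each level would multiply the cost at each level. Instead, all clusters act in turn on one running point $y$, and their progress is measured against the same solution. The underrelaxation by $\rho$ pays for the explicit dual steps, and its total effect over all levels is the constant $\rho^H\ge1/e$. Avoiding accurate inner solves is also the idea of sliding (Lan, 2016).

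## 4 Convergence analysis of NestedProx

All proofs are in the Appendix. We first consider an arbitrary hierarchy.

**Theorem 1.** *Suppose that (2) holds, and let $\Sigma^2:=\sum_{D\ne V}G(D)^2/p_D^2$. For every $\gamma>0$ and $T\ge1$, the average $\bar x^T:=\frac1T\sum_{t<T}x^t$ satisfies*

$$\mathbb E\big[\mathrm{Gap}(\bar x^T)\big]\le\frac3{2T}\Big(\frac{R^2}\gamma+\frac{\gamma\Sigma^2}\alpha\Big).$$

*Moreover, $x^t$ converges almost surely to a solution of (1).*

**Remark 1** (choice of $\gamma$). With $\gamma=R\sqrt\alpha/\Sigma$, we obtain

$$\mathbb E\big[\mathrm{Gap}(\bar x^T)\big]\le15\sqrt{H+1}\;R\Sigma/T. \tag{4}$$

Our main result says that a suitable hierarchy makes this optimal up to logarithmic factors.

**Theorem 2.** *Consider any connected network, any $R>0$ and any weights $G_i>0$.*

*(i) Let $b\in\mathbb R_+^E$ with $\Gamma(b)<\infty$. With the parameters of Appendix B, NestedProx sends at most $b_e$ vectors in expectation over each link $e$. For all maximally monotone operators satisfying (2),*

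$$\mathbb E\big[\mathrm{Gap}(\bar x^T)\big]\le180\,\chi\,\lceil\log_2n\rceil^2\,R\,\Gamma(b),$$

*where $\chi=\mathcal O(\log n)$, and $\chi=1$ if the network is a tree.*

*(ii) For every algorithm respecting a budget $\mathcal B$, there is a Lipschitz convex instance satisfying (2), in some dimension $d$, on which its output $x$ satisfies*

$$\mathbb E[F(x)]-\min F\ \ge\ \frac R{100}\,\inf_{b\in\mathcal B}\Gamma(b).$$

Thus the optimal error is $R\inf_{\mathcal B}\Gamma$, up to a factor $\mathcal O(\log^3n)$ that depends neither on the budget nor on the weights. In particular, general monotone inclusions need essentially no more communication than convex minimization.

**Remark 2** (scope). The hierarchy is computed in advance from the network, the weights and $b$. The calls are sequential, so the theorem concerns traffic and makes no claim about latency. We do not know whether the logarithmic factors can be removed.

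Table 1 summarizes the particular cases derived below.

| Network | Deterministic algorithms | Randomized algorithms |
|---|---|---|
| star, complete graph | $\Theta(nGR/\epsilon)$ | $\widetilde\Theta(\sqrt n\,GR/\epsilon)$ |
| square grid, bounded-degree expander | $\Theta(nGR/\epsilon)$ | $\widetilde\Theta(\sqrt n\,GR/\epsilon)$ |
| path | $\Theta(nGR/\epsilon)$ | $\Theta(nGR/\epsilon)$ |

*Table 1: Total number of messages needed for accuracy $\epsilon<GR/(200\sqrt n)$ in the Lipschitz convex case with $G_i=G/n$. Tildes hide powers of $\log n$. The first row agrees with the oracle bounds of Woodworth & Srebro (2016).*

### 4.1 Particular case: a total of $N$ messages

Let $G_i=G/n$ and $\mathcal B=\{b\ge0:\sum_eb_e\le N\}$, with $N\ge n-1$. We have $\lambda_b(\{i\})\le b(\partial\{i\})$ and $\sum_ib(\partial\{i\})\le2N$. The partition into singletons and Jensen's inequality therefore give, on every network,

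$$\Gamma(b)\ge G\sqrt n/(2N).$$

Conversely, suppose that a spanning subgraph with $m$ links has at least $\iota\sqrt{|A|}$ links leaving every set $A$ with $|A|\le n/2$. Put $b_e=N/m$ on its links. Then $\lambda_b(B)\ge\iota N\sqrt{|B|}/m$, so that

$$\Gamma(b)\le\frac{Gm}{\iota\sqrt n\,N}.$$

The two bounds match when $m=\mathcal O(n)$ and $\iota$ is a constant. This includes stars and bounded-degree expanders.

It also includes the square grid, with $\iota=1/\sqrt2$. If $A$ contains no full row or column, every row and column that it meets contributes a boundary link, which gives at least $2\sqrt{|A|}$ links. If $A$ contains a full row, then at least $\sqrt n/2$ columns meet both $A$ and its complement. The case of a full column is symmetric.

On a path, the $k$-th link must satisfy $b_k\,\Gamma(b)\ge G\min(k,n-k)/n$. Summing over $k$ gives $\Gamma(b)\ge G\lfloor n^2/4\rfloor/(nN)$, so randomization brings no gain there.

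### 4.2 Particular case: equal budgets on a star

Let $G_i=G/n$, and give each link of a star the budget $\beta\ge1$. Every set with $|A|\le n/2$ satisfies $G(A)/b(\partial A)\le G/(n\beta)$. However, the singletons give $\Gamma(b)\ge\sqrt{n-1}\,G/(n\beta)$. So the best two-party bound across a single cut underestimates the optimal error by a factor of order $\sqrt n$.

## 5 The deterministic case

Let $G_i=G/n$. The algorithm of Chambolle & Pock (2011), with sums computed along a spanning tree, reaches accuracy $\epsilon$ with $\mathcal O(nGR/\epsilon)$ messages. No topology allows a deterministic algorithm to do better.

**Theorem 3.** *Let $G_i=G/n$. On every connected network, every deterministic algorithm that sends at most $N$ messages has worst-case error $F(x)-\min F$ at least $GR/(36+24N/n)$ in the Lipschitz convex case.*

# Appendix

## A Proof of Theorem 1

The state of the algorithm is $\xi^t:=(z^t,(u_D^t)_{D\ne V})$. We equip states with the Hilbert norm

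$$\|(z,u)\|_\gamma^2:=\frac1\gamma\|z\|^2+\sum_{D\ne V}\frac\gamma{\alpha p_D^2}\|u_D\|^2.$$

Let $\mathbb E_t$ denote the average over the coins of iteration $t$, given the past. This is a finite average, and $x^t$ is determined by $\xi^t$.

**Lemma 1.** *Let $w,v_1,\ldots,v_n\in\mathbb R^d$. Put $v_C:=\sum_{i\in C}v_i$, $\zeta:=(w,(v_D)_{D\ne V})$ and $\Psi^t:=\frac12\|\xi^t-\zeta\|_\gamma^2$. Then, for every history,*

$$\mathbb E_t\Psi^{t+1}\le\Psi^t-\tfrac12\mathbb E_t\|\xi^{t+1}-\xi^t\|_\gamma^2-\langle v_V,x^t-w\rangle+\sum_i\varphi_i(w,v_i). \tag{5}$$

*Proof.* Write $u_D$ for $u_D^t$, and set $u_V:=0$. The variable $u_D$ is modified only after its last use in the iteration. Let $I_C$ be the indicator that $C$ is called.

For a called cluster, let $(x_C,y_C)$ be its output. Let $\hat y_C$ be the running point of its caller at the time of the call, with $\hat y_V:=z^t$. Then

$$x_C=\hat y_C-\gamma_C(s_C-u_C), \tag{6}$$

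where $s_C\in M_ix_C$ if $C=\{i\}$, and $s_C$ is the sum of the $u_D$ over the children of $C$ otherwise.

*Primal terms.* Put $\Phi(y):=\frac1{2\gamma}\|y-w\|^2$ and $\delta_C:=m_C(\Phi(y_C)-\Phi(\hat y_C))$. By (6),

$$m_C\big(\Phi(x_C)-\Phi(\hat y_C)\big)=-\frac1{p_C}\langle s_C-u_C,x_C-w\rangle-\frac{m_C}{2\gamma}\|x_C-\hat y_C\|^2.$$

The running point of $C$ then moves from $x_C$ to $y_C$. Since $m_D=\rho m_C$, a call to a child $D$ changes $m_C\Phi(y)$ by exactly

$$\delta_D-\frac{m_D(1-\rho)}{2\gamma}\|y_D-\hat y_D\|^2.$$

Likewise, $\Phi(z^{t+1})-\Phi(z^t)=\delta_V-\frac1{2\gamma}\|z^{t+1}-z^t\|^2$.

We unroll these identities over the hierarchy. As $m_D\ge1/(2e)\ge1/6$, we have $m_D(1-\rho)/2\ge2\alpha$. Therefore

$$\Phi(z^{t+1})-\Phi(z^t)\le-\frac{\|z^{t+1}-z^t\|^2}{2\gamma}-\sum_C\frac{I_C}{p_C}\langle s_C-u_C,x_C-w\rangle-\frac{2\alpha}\gamma S_1, \tag{7}$$

where $S_1:=\sum_{D\ne V}I_D\big(\|x_D-\hat y_D\|^2+\|y_D-\hat y_D\|^2\big)$.

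*Dual terms.* Let $P$ denote the parent of $D$, and put $S_2:=\sum_{D\ne V}I_D\|x_P-x_D\|^2$. The dual part of $\Psi^t$ changes by

$$\sum_{D\ne V}\frac{I_D}{p_D}\langle u_D-v_D,x_P-x_D\rangle+\frac\alpha{2\gamma}S_2. \tag{8}$$

The difference $\hat y_D-x_P$ equals $\rho(y_{D'}-\hat y_{D'})$ if the sibling $D'$ was called before $D$, and it is zero otherwise. Hence $S_2\le2S_1$. Moreover,

$$\|\xi^{t+1}-\xi^t\|_\gamma^2=\frac1\gamma\|z^{t+1}-z^t\|^2+\frac\alpha\gamma S_2.$$

So the squared terms in (7) and (8) add up to at most $-\frac12\|\xi^{t+1}-\xi^t\|_\gamma^2$.

*Inner products.* Write $s_C-u_C=(s_C-v_C)-(u_C-v_C)$. If $C$ is not a leaf, $s_C-v_C$ is the sum of $u_D-v_D$ over its children. The inner products in (7) and (8) therefore add up to

$$-\langle v_V,x^t-w\rangle-\sum_{C=\{i\}}\frac{I_C}{p_C}\langle s_C-v_i,x_C-w\rangle+\sum_{D\ne V}\Big(\frac{I_D}{p_D}-\frac{I_P}{p_P}\Big)\langle u_D-v_D,x_P-w\rangle.$$

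The last sum has mean zero, because $I_P$ and $x_P$ are fixed before the coin of $D$ is flipped. In the middle sum, $-\langle s_C-v_i,x_C-w\rangle\le\varphi_i(w,v_i)$ and $\mathbb E_tI_C=p_C$. This proves (5). $\square$

*Bound on the gap.* Let $\Omega:=R^2/\gamma+\gamma\Sigma^2/\alpha$. Every $\zeta$ arising in the definition of $\mathrm{Gap}$ satisfies $\|\zeta\|_\gamma^2\le\Omega$. Applying (5) to the solution in (2) and summing gives

$$\sum_{t\ge0}\mathbb E\|\xi^{t+1}-\xi^t\|_\gamma^2\le\Omega. \tag{9}$$

To take the supremum inside the expectation, we isolate a martingale, in the spirit of Nemirovski et al. (2009) and Alacaoglu et al. (2022). Define

$$W:=\sum_{t<T}\big(\xi^{t+1}-\mathbb E_t\xi^{t+1}\big),\qquad Z:=\frac12\sum_{t<T}\big(\|\xi^{t+1}\|_\gamma^2-\mathbb E_t\|\xi^{t+1}\|_\gamma^2\big).$$

Neither depends on $\zeta$. We have $\mathbb EZ=0$, and $\mathbb E\|W\|_\gamma^2\le\Omega$ by (9). Summing (5) gives, for all $\zeta$ simultaneously,

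$$T\Big(\langle v_V,\bar x^T-w\rangle-\sum_i\varphi_i(w,v_i)\Big)\le\tfrac12\|\zeta\|_\gamma^2+Z-\langle W,\zeta\rangle_\gamma.$$

Thus $T\,\mathrm{Gap}(\bar x^T)\le\Omega/2+Z+\sqrt\Omega\,\|W\|_\gamma$. The right-hand side has expectation at most $3\Omega/2$.

*Almost sure convergence.* Let $\mathcal S$ be the nonempty closed set of states $\zeta$ with $v_i\in M_iw$ and $v_V=0$. By (5), $\mathbb E_t\Psi^{t+1}\le\Psi^t$ for every $\zeta\in\mathcal S$. Such a sequence converges almost surely to a point of $\mathcal S$, provided that its cluster points almost surely lie in $\mathcal S$ (Combettes & Pesquet, 2015, Proposition 2.3).

Let $\mathcal A$ be the continuous map given by an iteration in which every coin succeeds. This event has a fixed positive probability, so (9) implies $\mathcal A(\xi^t)-\xi^t\to0$ almost surely. Cluster points are therefore fixed points of $\mathcal A$.

At a fixed point, the dual updates show that all $x_C$ equal one point $x$. By induction from the leaves, $y_C=x$ for all $C$, and $\hat y_D=x$ for all $D\ne V$. The update of $z$ gives $z=x$. Then (6) yields $s_C=u_C$ for all $C$, which says that the state lies in $\mathcal S$. Finally, $x^t$ has the same limit as $z^t$. $\square$

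## B Proof of Theorem 2(i)

We use the following result of Räcke (2008), in the form given by Williamson & Shmoys (2011, Section 15.2).

**Lemma 2.** *There is $\chi=\mathcal O(\log n)$ with the following property. For every connected graph with positive capacities $b$, there is a random tree $\mathcal T$ on $V$, with a graph path $\pi_f$ joining the endpoints of each tree edge $f$, such that*

$$\mathbb E\sum_{f:\,e\in\pi_f}b(\partial A_f)\le\chi\,b_e\quad\text{for every link }e.$$

*Here $A_f$ is either component of $\mathcal T-f$.*

If the graph is a tree, we take $\mathcal T$ to be the graph itself, with $\chi=1$.

*The hierarchy.* Delete the links with $b_e=0$, which leaves the graph connected, and draw $\mathcal T$. Root it at a weighted centroid, that is, a node whose removal leaves components of weight at most $G/2$. Let $A_f$ be the set of nodes below $f$, so that $G(A_f)\le G/2$.

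Number the nodes in depth-first order. Every $A_f$ is then an interval. Halving intervals repeatedly gives a hierarchy of height $H=\lceil\log_2n\rceil$. Each cluster is hosted at the lowest common ancestor of its nodes in $\mathcal T$. In particular, $\{i\}$ is hosted at $i$.

Set $\Lambda:=6H\chi$ and

$$T:=\Big\lceil\frac G{\Lambda\Gamma(b)}\Big\rceil,\qquad \kappa_C:=\min_{f:\,C\subset A_f}b(\partial A_f),\qquad p_C:=\min\Big(1,\frac{\kappa_C}{\Lambda T}\Big).$$

Since $\kappa_V=+\infty$, we have $p_V=1$. The $p_C$ do not increase from parent to child. Also, $\kappa_C\ge\lambda_b(C)$. We run $T$ iterations, with $\gamma$ as in Remark 1.

*Traffic.* A call from $C$ to its child $D$ sends three vectors along the tree path between their hosts. This path contains $f$ exactly when $D\subset A_f$ and $C\not\subset A_f$.

At each depth, at most two clusters meet the interval $A_f$ without being contained in it. Each of them has at most one child contained in $A_f$. So at most $2H$ pairs $(C,D)$ use $f$, and each satisfies $Tp_D\le b(\partial A_f)/\Lambda$.

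Given $\mathcal T$, the expected traffic on $f$ is thus at most $6H\,b(\partial A_f)/\Lambda=b(\partial A_f)/\chi$. We route it along $\pi_f$. By Lemma 2, the expected traffic on $e$ is at most $b_e$.

*Accuracy.* We have $(Tp_D)^{-2}\le T^{-2}+\Lambda^2\lambda_b(D)^{-2}$. The clusters at one depth are disjoint, so they can be completed to a partition. By (3),

$$\frac{\Sigma^2}{T^2}\le H\Big(\frac{G^2}{T^2}+\Lambda^2\Gamma(b)^2\Big)\le2H\Lambda^2\Gamma(b)^2.$$

For every $\mathcal T$, (4) now gives $\mathbb E[\mathrm{Gap}(\bar x^T)]\le30H\Lambda R\,\Gamma(b)=180\chi H^2R\,\Gamma(b)$. $\square$

## C Chain instances

Both lower bounds use the following construction. Random rotations and dead zones come from Woodworth & Srebro (2016). Masking distant queries by a norm follows Diakonikolas & Guzmán (2020).

A *chain system* consists of finitely many blocks $j$, with lengths $k_j$, heights $r_j\ge0$ and coefficients $c_{ijl}\ge0$ for $i\in V$ and $1\le l\le k_j$. We require that $\sum_jk_jr_j^2\le R^2$, and that

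$$g_i(x):=\sum_{j,l}c_{ijl}\,|x_{j,l}-x_{j,l-1}|,\qquad x_{j,0}:=r_j,$$

is $G_i/2$-Lipschitz. Node $i$ *holds* the term $(j,l)$ if $c_{ijl}>0$. Put $\sigma_j:=\min_l\sum_ic_{ijl}$.

A schedule defines *levels* $\ell_{ij}$ as follows:

- They start at $0$.
- A message from $i'$ to $i$ replaces $\ell_{ij}$ by $\max(\ell_{ij},\ell_{i'j})$, for every $j$.
- Initially and after each message, $\ell_{ij}$ is incremented for as long as $i$ holds the term $(j,\ell_{ij}+1)$.

Block $j$ is *unfinished* if $\ell_{ij}<k_j$ for all $i$ at the end.

Given $\delta>0$ and orthonormal vectors $e_{j,l}\in\mathbb R^d$, put $x_{j,l}:=\langle e_{j,l},x\rangle$ for $l\ge1$, and define

$$h_i(x):=\max\Big\{\sum_{j,l}c_{ijl}\big(|x_{j,l}-x_{j,l-1}|-3\delta\big)_+,\ \ G_i(\|x\|-2R)\Big\}. \tag{10}$$

These functions are convex and nonnegative. They vanish at $x^\star:=\sum_{j,l}r_je_{j,l}$, which has norm at most $R$. Every subgradient of the sum in (10) is a subgradient of $g_i$ at $x^\star$, so $h_i$ is $G_i$-Lipschitz. That sum is at most $\frac{G_i}2(\|x\|+R)$, so the second entry of the maximum is strictly larger when $\|x\|>5R$.

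The *truncated* function of node $i$ is (10) with only the terms $l\le\ell_{ij}$, for the current levels.

**Lemma 3.** *Fix a chain system, $\delta>0$ and $Q$. Draw the orthonormal vectors uniformly at random. With probability tending to $1$ as $d\to\infty$, uniformly over algorithms and seeds, the following hold for all schedules of length at most $Q$.*

*(a) If the resolvent calls are answered with the truncated functions, every answer is also correct for $h_i$.*

*(b) The output satisfies $F(x)\ge\sum_{j\text{ unfinished}}\sigma_j(r_j-4k_j\delta)$.*

*Proof.* Fix the seed and a schedule, and answer with the truncated functions. By induction, the view of node $i$ depends only on the vectors $e_{j,l}$ with $l\le\ell_{ij}$. The same is true of each answer $y$ that it receives.

Conditionally on these vectors, any other $e_{j,l}$ is uniform on the unit sphere of a subspace of dimension at least $d-K$, where $K:=\sum_jk_j$. By Chebyshev's inequality,

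$$\mathbb P\big(\|y\|\le5R\text{ and }|y_{j,l}|>\delta\big)\le\frac{25R^2}{\delta^2(d-K)}\qquad\text{for }l>\ell_{ij}.$$

The same bound holds for the output, when $l>\max_i\ell_{ij}$. The number of schedules, operations and pairs $(j,l)$ does not depend on $d$. With probability tending to $1$, none of these events occurs, and we now assume this.

(a) An omitted term held by node $i$ has $l\ge\ell_{ij}+2$. If $\|y\|\le5R$, both its coordinates are at most $\delta$ in absolute value, so the term vanishes near $y$. If $\|y\|>5R$, both functions equal $G_i(\|\cdot\|-2R)$ near $y$. In either case, they have the same subdifferential at $y$. Thus $y$ is also the true resolvent value.

(b) If $\|x\|\le5R$, each unfinished block has $|x_{j,k_j}|\le\delta$, and the triangle inequality along the block gives the claim. Otherwise, $F(x)\ge3GR$, whereas $\sum_j\sigma_jr_j\le\sum_ig_i(0)\le GR/2$. $\square$

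## D Proof of Theorem 2(ii)

Let $\Gamma^\star:=\inf_{\mathcal B}\Gamma$. It is positive because $\mathcal B$ is bounded.

*A system for each $b\in\mathcal B$.* Let $b':=(b+b^0)/2\in\mathcal B$. Take a partition attaining $\Gamma(b')$, and keep its parts $B_j$ with $\beta_j:=\lambda_{b'}(B_j)<\infty$. Let $A_j\supset B_j$ attain $\beta_j$. Then $\beta_j\ge1/2$ and $b(\partial A_j)\le2\beta_j$. Define

$$k_j:=\lceil4\beta_j\rceil+1<8\beta_j,\qquad R_j:=\frac{R\,G(B_j)}{\beta_j\,\Gamma(b')},\qquad r_j:=\frac{R_j}{\sqrt{k_j}},\qquad a_j:=\frac{G(B_j)}G.$$

We split each chain into odd and even terms, as in Arjevani & Shamir (2015):

$$c_{ijl}:=\frac{G_i}{3\sqrt{k_j}}\times\begin{cases}1&\text{if }i\in B_j\text{ and }l\text{ is odd},\\ a_j&\text{if }i\notin A_j\text{ and }l\text{ is even},\\0&\text{otherwise.}\end{cases}$$

We have $\sum_jk_jr_j^2=R^2$. Each coordinate occurs in at most one term held by $i$, and $i$ belongs to at most one $B_j$. So $g_i$ has Lipschitz constant at most $\frac{G_i}3(1+\sum_ja_j^2)^{1/2}\le G_i/2$. Since $G(V\setminus A_j)\ge G/2$,

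$$\sigma_jr_j\ge\omega_j:=\frac{G(B_j)R_j}{6k_j}.$$

To this system we associate the nonincreasing affine function

$$\psi(q):=\sum_j\omega_j\Big(1-\frac{q(\partial A_j)}{k_j-1}\Big),\qquad q\in\mathbb R^E.$$

As $b(\partial A_j)\le(k_j-1)/2$, we obtain

$$\psi(b)>\sum_j\frac{G(B_j)R_j}{96\beta_j}=\frac{R\,\Gamma(b')}{96}\ge\frac{R\,\Gamma^\star}{96}.$$

*One system for all of $\mathcal B$.* An algorithm may adapt its traffic to the instance, so we combine these systems. By compactness, finitely many of them, with functions $\psi_\nu$, satisfy $\max_\nu\psi_\nu>R\Gamma^\star/96$ on $\mathcal B$. The minimax theorem gives weights $\theta_\nu\ge0$, summing to $1$, such that

$$\bar\psi:=\sum_\nu\theta_\nu\psi_\nu\ge R\Gamma^\star/96\quad\text{on }\mathcal B.$$

Multiply the heights and coefficients of system $\nu$ by $\sqrt{\theta_\nu}$, and put all blocks on disjoint coordinates. Squared radii and squared Lipschitz constants add, so the result is a chain system. Each $\omega_j$ is multiplied by $\theta_\nu$, so the associated affine function is $\bar\psi$.

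*Counting crossings.* In block $j$, nodes inside $A_j$ hold only odd terms, and nodes outside hold only even terms. Round the highest level inside up to an odd number, and the highest level outside up to an even number. These two numbers start at $1$ and $0$. A message within one side changes neither. A message across $\partial A_j$ increases their maximum by at most one. Finishing block $j$ therefore takes at least $k_j-1$ messages across $\partial A_j$.

Run the algorithm on the random instance (10). Let $q$ be its expected traffic, averaged also over the orthonormal vectors. Since $\mathcal B$ is compact and convex, $q$ is dominated by an element of $\mathcal B$. By Markov's inequality, block $j$ is unfinished with probability at least $1-q(\partial A_j)/(k_j-1)$. Lemma 3 and $F\ge0$ give

$$\mathbb E[F(x)]\ge\bar\psi(q)-4\delta\sum_j\sigma_jk_j-o(1)\qquad\text{as }d\to\infty.$$

For small $\delta$ and large $d$, this exceeds $R\Gamma^\star/100$. Some choice of the orthonormal vectors attains at least the average, and $\min F=0$. $\square$

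## E Proof of Theorem 3

We adapt the deterministic adversary of Woodworth & Srebro (2016) from oracle calls to messages. Let $m:=\lceil n/2\rceil$ and $k:=\lfloor N/m\rfloor+3$.

Use one block of length $k$ and height $r:=R/\sqrt k$. Each term $l$ is held by a set $S_l$ of at least $\lfloor n/2\rfloor$ nodes, with coefficient $G/(4n\sqrt k)$. For every choice of these sets, this is a chain system with $\sigma r\ge GR/(12k)$. There are finitely many choices. So, for large $d$, we can fix orthonormal vectors for which the conclusions of Lemma 3 hold for all of them.

Run the algorithm with truncated answers, and choose the sets during the run. Let $S_1$ be any set of $m$ nodes. When $l$ terms have been assigned and exactly $m$ nodes have level $l$, assign term $l+1$ to the other $\lfloor n/2\rfloor$ nodes. In particular, $S_2$ is assigned at once.

The new term goes only to nodes of level below $l$. It therefore changes no present or past level, and no truncated answer. A message changes the level of only one node, so each assignment after the second needs at least $m$ further messages. At most $k-1$ terms are assigned when the algorithm stops.

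We then give the next term to $\lfloor n/2\rfloor$ nodes that have not reached the last assigned level, and we assign any remaining terms arbitrarily. By Lemma 3(a), the run is the true run on the resulting instance. The block is unfinished, so Lemma 3(b) gives

$$F(x)-\min F\ge\frac{GR}{12k}-\mathcal O(\delta).$$

The number $\delta$ is arbitrarily small, and $k\le2N/n+3$. $\square$
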